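\documentclass[10pt,twoside]{article}
\usepackage{amsmath,amsfonts,amssymb}
\newcommand{\e}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\Reals}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\PP}{{\cal P}}
\newcommand{\KK}{{\cal K}}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\qed}{\hfill$\Box$\medskip}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\numberwithin{equation}{section}

\begin{document}

\title{On universality of the Parisi ansatz.}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Aronow and Lopatto recently showed that the overlaps in the Sherrington-Kirkpatrick model with Gaussian couplings converge to the Ruelle cascade of the Parisi measure. We prove this, at every positive temperature and every external field and without perturbing the Hamiltonian, for independent centered two-spin couplings that satisfy Lindeberg's condition and have an asymptotically flat matrix of variances. This covers i.i.d. couplings with two moments and $\pm1$ couplings on quasirandom regular graphs of diverging degree. We obtain the same limit for cuts of Erd\H{o}s-R\'enyi graphs $G(N,p)$ with $Np(1-p)\to\infty$, and for the local overlaps of lattice spin glasses with a positive definite kernel in the Kac limit. The main step is to differentiate the Parisi formula with respect to perturbations that depend on the disorder through the local fields.
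\end{abstract}

\section{Introduction and main results.}

Let us fix $\beta>0$ and $h\in\Reals$ and consider the Hamiltonian
\begin{equation}
H_N(\sigma)=\beta\sum_{1\le i<j\le N}J_{ij}\sigma_i\sigma_j+h\sum_{i\le N}\sigma_i
\label{HN}
\end{equation}
on $\Sigma_N=\{-1,+1\}^N$, where the couplings $(J_{ij})_{i<j}$ are independent and centered, with laws that may depend on $i,j$ and $N$. We set $J_{ji}=J_{ij}$, $J_{ii}=0$ and denote by $S$ the matrix of variances $s_{ij}=\e J_{ij}^2$. Our standing assumption is that
\begin{equation}
\sum_{i,j}s_{ij}=N+o(N)
\quad\mbox{and}\quad
\sum_{i,j}\e J_{ij}^2I(|J_{ij}|>\delta)=o(N)\ \mbox{ for all }\delta>0.
\label{Lind}
\end{equation}
The Gaussian Sherrington-Kirkpatrick (SK) model corresponds to Gaussian couplings of variance $1/N$. It will be useful to allow a nonrandom potential $V_N$ on $\Sigma_N$, which is zero unless stated otherwise, and to define
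$$
Z_N=\sum_{\sigma}\exp\bigl(H_N(\sigma)-V_N(\sigma)\bigr),\qquad F_N=\frac1N\,\e\log Z_N.
$$
We write $\la\cdot\ra$ for the average over independent replicas $\sigma^1,\sigma^2,\ldots$ from the corresponding Gibbs measure, and $R_{l,l'}=N^{-1}\sum_i\sigma_i^l\sigma_i^{l'}$ for their overlaps.

Let us recall what the Parisi theory \cite{Parisi} predicts. Given a c.d.f. $m$ on $[0,1]$, let $\Phi(q,x)$ solve
$$
\partial_q\Phi=-\frac{\beta^2}{2}\bigl(\partial_x^2\Phi+m(q)(\partial_x\Phi)^2\bigr),\qquad \Phi(1,x)=\log 2\cosh x.
$$
By the work of Guerra \cite{Guerra} and Talagrand \cite{TP}, the free energy of the Gaussian SK model converges to
\begin{equation}
\PP=\PP(\beta)=\min_m\Bigl(\Phi(0,h)-\frac{\beta^2}{2}\int_0^1 q\,m(q)\,dq\Bigr).
\label{Par}
\end{equation}
The minimizer is unique \cite{ACu}, and the distribution $\mu$ that it defines is the Parisi measure. Let $R^\mu$ be the overlap array of the Ruelle cascade associated with $\mu$. Its law is the only law of a symmetric, exchangeable, positive semidefinite array with unit diagonal that satisfies the Ghirlanda-Guerra identities
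\begin{equation}
n\,\p\bigl(R^\mu_{1,n+1}\in\cdot\ \big|\ (R^\mu_{l,l'})_{l,l'\le n}\bigr)=\mu+\sum_{l=2}^n\delta_{R^\mu_{1,l}},\qquad n\ge1
\label{GG}
\end{equation}
(see \cite{PU} and Chapter 2 in \cite{Pbook}). We will say that a sequence of overlap arrays \emph{satisfies the Parisi ansatz} if, in the sense of finite dimensional distributions under $\e\la\cdot\ra$,
\begin{itemize}
\item $(R_{l,l'})$ converges to $R^\mu$ when $h\ne0$;
\item $(|R_{l,l'}|)$ converges to $R^\mu$ when $h=0$ and, if $V_N$ is even, $(R_{l,l'})$ converges to $(\eta_l\eta_{l'}R^\mu_{l,l'})$, where $\eta_l$ are i.i.d. symmetric signs independent of $R^\mu$.
\end{itemize}

Talagrand \cite{PM} and Panchenko \cite{Pdiff} proved that the Parisi formula is differentiable,
\begin{equation}
\PP'(\beta)=\frac\beta2\Bigl(1-\int q^2\,d\mu(q)\Bigr).
\label{der}
\end{equation}
This identifies one moment of the overlap for each interaction present in the Hamiltonian, which is enough for generic mixed $p$-spin models but gives only the second moment in the SK model. Two problems were left open in \cite{Pdiff}: the convergence of the overlap distribution to $\mu$, and the non self-averaging of the overlap in the SK model with external field. For Gaussian couplings both were solved by Aronow and Lopatto \cite{AL}, who proved the Parisi ansatz for mixed even $p$-spin models.

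The limit of the free energy does not depend on the law of the couplings \cite{CH,Chat}, but for the overlap this is a more delicate question, because an error of order one in the energy changes the Gibbs weights. If the couplings are of size $N^{-1/2}$ and their first moment to differ from the Gaussian one is the $k$th, then replacing them one at a time bounds the change in a Gibbs average only by $N^{2-k/2}$. One needs four matching moments (see \cite{ACuniv}), so already $\pm1$ couplings are out of reach. With two moments, the Ghirlanda-Guerra identities are known for the powers of the overlap present in the Hamiltonian \cite{YTC}. For universality at the critical point, see \cite{Pei}. Our main result is that two moments suffice for the entire ansatz. For a matrix $D$, let us write $D[x]=\sum_{i,j}d_{ij}x_ix_j$.

\begin{theorem}\label{Th1}
Suppose that (\ref{Lind}) holds, that $\max_\sigma|V_N(\sigma)|=o(N)$, and that
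\begin{equation}
\max_{x\in[-1,1]^N}\Bigl|S[x]-\frac1N\Bigl(\sum_{i\le N}x_i\Bigr)^2\Bigr|=o(N).
\label{flat}
\end{equation}
Then, for all $\beta>0$ and $h\in\Reals$, the overlaps satisfy the Parisi ansatz.
\end{theorem}

The theorem applies to $J_{ij}=x_{ij}/\sqrt N$ for any i.i.d. $x_{ij}$ with mean zero and variance one. It applies to diluted models whose mean degree tends to infinity arbitrarily slowly. It also applies to random signs $\pm d^{-1/2}$ on the edges of any $d$-regular graphs whose eigenvalues, other than the top one, are $o(d)$ in absolute value. The presence of $V_N$ shows that no nonrandom perturbation of size $o(N)$ can change the limit, except for the signs when $h=0$.

For $h\ne0$, Theorem \ref{Th1} and (\ref{GG}) give
$$
\e\bigl\la(R_{1,2}-\e\la R_{1,2}\ra)^2\bigr\ra\to{\rm Var}(\mu),\qquad
\e\bigl(\la R_{1,2}\ra-\e\la R_{1,2}\ra\bigr)^2\to\frac13{\rm Var}(\mu).
$$
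Thus, in all these models, self-averaging in the sense of \cite{Pdiff} or of Pastur and Shcherbina \cite{PS} fails exactly when $\mu$ is not a Dirac measure. By \cite{Ton,Lop}, this is the region beyond the de Almeida-Thouless line.

Our second result concerns models that are far from (\ref{flat}). Fix $d\ge1$ and let $\KK$ be the set of continuous, even, positive definite functions $w:\Reals^d\to[0,\infty)$ such that $\int w=1$ and $w(x)=O(|x|^{-d-1})$ at infinity. Compactly supported kernels are allowed. On the torus $(\Z/K\Z)^d$, with $N=K^d$ sites, define the matrix $S^w$ by
$$
s^w_{ij}=\gamma^d\sum_{k\in\Z^d}w\bigl(\gamma(i-j+Kk)\bigr),
$$
so that $1/\gamma$ is the range of the interaction.

\begin{theorem}\label{Th2}
Let $w\in\KK$ and $J_{ij}=(s^w_{ij})^{1/2}x_{ij}$ for $i<j$, where $x_{ij}$ are i.i.d. with a fixed law of mean zero and variance one. If $\gamma\to0$ and $\gamma K\to\infty$ then, for all $\beta>0$ and $h\in\Reals$, the local overlaps $\sum_j s^w_{0j}\sigma_j^l\sigma_j^{l'}$ satisfy the Parisi ansatz.
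\end{theorem}

In particular, one can let $K\to\infty$ before $\gamma\to0$. The free energy in this limit was found by Franz and Toninelli \cite{FT}, who also studied local overlaps by means of small perturbations. A local overlap law for the Edwards-Anderson model in high dimension, with a centered Gaussian external field, appears in \cite{EA}.

Both theorems follow from one criterion. Given a partition of the sites into blocks, let $B(i)$ be the block that contains $i$, and let $\Pi$ be the matrix with entries $I(j\in B(i))/|B(i)|$. Let $R^B_{l,l'}=|B|^{-1}\sum_{i\in B}\sigma_i^l\sigma_i^{l'}$ be the overlap in a block $B$. We will write $S\gtrsim S'$ if $(S-S')[x]\ge-o(N)$ uniformly over $x\in[-1,1]^N$. Products of vectors, such as $\sigma^1\sigma^2$, are taken coordinatewise.

\begin{theorem}\label{Th3}
Suppose that (\ref{Lind}) holds, that $V_N$ takes values in $[0,\infty]$, and that the size of the smallest block tends to infinity. If
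$$
{\rm(i)}\ S\gtrsim\Pi,\qquad
{\rm(ii)}\ \liminf F_N\ge\PP,\qquad
{\rm(iii)}\ \e\bigl\la(S-\Pi)[\sigma^1\sigma^2]\bigr\ra\le o(N),
$$
then the overlaps $(R^{B(i)}_{l,l'})$, with $i$ chosen uniformly at random, satisfy the Parisi ansatz.
\end{theorem}

The proof starts from the idea of \cite{Pdiff} that a convex function is differentiable at a point where uniformly smooth upper bounds touch it. We add to the Hamiltonian of two replicas $\eps$ times an arbitrary smooth function of their local fields. The resulting model is not Gaussian, but Guerra's bound survives with an error $O(\eps^2)$, which does not affect the derivative at zero. This determines the joint law of the local fields as a function of the overlap. Since only free energies are compared, the argument tolerates errors of size $o(N)$, and this is the source of universality.

The general plan of combining bounds on coupled free energies with integration by parts is due to Aronow and Lopatto \cite{AL}, who use products of spins of many replicas. Their way of proving ultrametricity with exponential test functions is followed in Lemmas \ref{LemId}--\ref{LemU} below. The last step, Lemma \ref{LemGG}, is a different argument. We do not use the results of \cite{AL}, so we also obtain a short proof for the Gaussian SK model.

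\section{Differentiability and the law of the local fields.}

Below, $L$ denotes a constant that does not depend on $N$ or $\eps$. Let us first list the facts about (\ref{Par}) that we need (see \cite{ACp,ACu,JT}). The function $u=\partial_x\Phi$ is odd in $x$ and satisfies $|u|<1$ and $0<\partial_xu\le1$. Both $\Phi$ and $u$ depend continuously on $m\in L_1$, uniformly in $(q,x)$. If $W$ is a Brownian motion and
$$
dX_q=\beta^2m(q)u(q,X_q)\,dq+\beta\,dW_q,\qquad X_0=h,
$$
then $M_q=u(q,X_q)$ is a martingale with $M_1=\tanh X_1$. By the formulas of It\^o and Girsanov, the law of $X$ has density
\begin{equation}
\exp\int_0^1m(q)\,d\Phi(q,X_q)=\exp\Bigl(\Phi(1,X_1)-\int\Phi(q,X_q)\,dm(q)\Bigr)
\label{dens}
\end{equation}
with respect to the law of $h+\beta W$. Unless stated otherwise, $m$ is the c.d.f. of $\mu$. In this case (Proposition 1 in \cite{WKC})
\begin{equation}
\e M_q^2=q\quad\mbox{for }q\in{\rm supp}\,\mu.
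\label{fix}
\end{equation}
Finally, in the Gaussian SK model with $h\ne0$ (Section 14.10 in \cite{Tbook}, or \cite{WKC}),
\begin{equation}
\e\la I(R_{1,2}<0)\ra\le Le^{-N/L}.
\label{pos}
\end{equation}

We will also use three standard tools. By (\ref{Lind}), the numbers $\kappa_{ij}=\e\min(|J_{ij}|^3,J_{ij}^2)$ add up to $o(N)$. Let $\partial_{ij}=\partial/\partial J_{ij}$, and let $\Psi(J)$ be a function whose first three derivatives in each coupling are bounded by $L$.

First, replacing the couplings one at a time by Gaussian ones with the same variances changes $\e\Psi$ by at most $L\sum\kappa_{ij}=o(N)$. This is Lindeberg's argument \cite{Chat}; it follows from Taylor's formula and the bound $\min(s_{ij}^{3/2},s_{ij})\le L\kappa_{ij}$, a consequence of Jensen's inequality. Second, again by Taylor's formula,
\begin{equation}
|\e J_{ij}\Psi-s_{ij}\e\partial_{ij}\Psi|\le L\kappa_{ij}.
\label{ibp}
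\end{equation}
Third, if $J$ and $J'$ are independent Gaussian arrays with variances given by the off-diagonal entries of $S$ and $S'$, and $D=S-S'$, then
\begin{equation}
\e\Psi(J)-\e\Psi(J')=\frac12\int_0^1\sum_{i<j}d_{ij}\,\e\,\partial_{ij}^2\Psi\bigl(\sqrt tJ+\sqrt{1-t}J'\bigr)\,dt.
\label{interp}
\end{equation}
For $\Psi=\log Z_N$ the sum equals $(\beta^2/2)\,\e\la D[\one]-D[\sigma^1\sigma^2]\ra$. Therefore, for any potential, the two free energies differ by at most $L\sum|d_{ij}|/N$, and
\begin{equation}
S\gtrsim S'\ \mbox{ and }\ D[\one]=o(N)\quad\Longrightarrow\quad F_N\le F_N'+o(1).
\label{comp}
\end{equation}

The local field at site $i$ in the replica $\sigma^l$ is
$$
y_i^l=h+\beta\sum_{j\le N}J_{ij}\sigma_j^l.
$$
Let us fix a function $f$ on $(\{-1,+1\}\times\Reals)^2$ which is bounded together with its derivatives up to order three, and write $f_i=f(\sigma_i^1,y_i^1,\sigma_i^2,y_i^2)$. For $r\in[0,1]$, let $X^1,X^2$ be two copies of $X$ that coincide up to time $r$ and are conditionally independent afterwards. Given them, let $\varsigma^1,\varsigma^2$ be independent signs with means $\tanh X_1^1$ and $\tanh X_1^2$. Define
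$$
\bar f(r)=\e f(\varsigma^1,X_1^1,\varsigma^2,X_1^2).
$$
For $r<0$ and $h=0$, we use the pair constructed for $|r|$ and change the signs of $\varsigma^2$ and $X^2$. For $r<0$ and $h\ne0$, we set $\bar f(r)=\bar f(0)$. In both cases $\bar f$ is continuous on $[-1,1]$.

The following computation is the key to the paper. Consider a partition function $Z$ whose states consist of two configurations $\sigma^1,\sigma^2$, signs $\tau_i$ and possibly other labels, with the energy
$$
U=H_N(\sigma^1)+H_N(\sigma^2)+\eps\sum_{i\le N}\tau_if_i+(\mbox{terms that do not depend on }J),
$$
where $|\eps|\le1$. Let
$$
a_i^l=\tau_i\frac{\partial f_i}{\partial y_i^l},\qquad
b_i^{ll'}=\tau_i\frac{\partial^2f_i}{\partial y_i^l\,\partial y_i^{l'}},\qquad
x^l=\sigma^l+\eps a^l.
$$
Since $J_{ij}$ enters only the local fields at the sites $i$ and $j$,
$$
\partial_{ij}U=\beta\sum_{l\le2}\bigl(x_i^lx_j^l-\eps^2a_i^la_j^l\bigr),\qquad
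\partial_{ij}^2U=\eps\beta^2\sum_{l,l'\le2}\bigl(b_i^{ll'}\sigma_j^l\sigma_j^{l'}+b_j^{ll'}\sigma_i^l\sigma_i^{l'}\bigr).
$$
So, up to $O(\eps^2)$, the first derivative is that of a two-spin model with the spins $x^l$. Let a tilde denote an independent sample from the Gibbs measure of $Z$. For any symmetric matrix $D$ with $\sum|d_{ij}|\le LN$ we get
\begin{align}
\sum_{i<j}d_{ij}\,\partial_{ij}^2\log Z
={}&\frac{\beta^2}{2}\sum_{l,l'\le2}\Bigl\la D[x^lx^{l'}]-D[x^l\tilde x^{l'}]+2\eps\,b^{ll'}\cdot D(\sigma^l\sigma^{l'})\Bigr\ra\nonumber\\
&+O\Bigl(\eps^2N+\sum_i|d_{ii}|\Bigr).
\label{key}
\end{align}
This remains true if $h$, both in $H_N$ and in the local fields, is allowed to depend on the site, the replica and the labels.

\begin{lemma}\label{LemSK}
In the Gaussian SK model, for all small enough $\eps>0$,
$$
\e\log\sum_{\sigma^1,\sigma^2}\exp\Bigl(H_N(\sigma^1)+H_N(\sigma^2)+\eps\Bigl|\sum_{i\le N}\bigl(f_i-\bar f(R_{1,2})\bigr)\Bigr|\Bigr)\le N(2\PP+L\eps^2)+o(N).
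$$
\end{lemma}
\textbf{Proof.}
For a possible value $r$ of the overlap and $\eps$ of either sign, let $Z_r(\eps)$ be the sum of $\exp(H_N(\sigma^1)+H_N(\sigma^2)+\eps\sum_if_i)$ over the pairs with $R_{1,2}=r$. We will show that, for small $|\eps|$ and uniformly in $r$,
\begin{equation}
\frac1N\,\e\log Z_r(\eps)\le2\PP+\eps\bar f(r)+L\eps^2+o(1).
\label{Zr}
\end{equation}
This implies the lemma. Indeed, $\log Z_r(\pm\eps)$ is an $L\sqrt N$-Lipschitz function of standard Gaussian variables, so the summation over $2(N+1)$ choices of $r$ and of the sign costs $O(\sqrt{N\log N})$. If $r<0$ and $h\ne0$, then (\ref{Zr}) follows from (\ref{pos}), Jensen's inequality and the boundedness of $f$. If $r<0$ and $h=0$, we can change the sign of $\sigma^2$. So let $r\ge0$.

We use the two-replica interpolation of Guerra and Talagrand. As in \cite{Pdiff}, it is enough to work with discrete approximations of the Parisi measure. Take $0=q_0<\ldots<q_k=1$ with $r$ among these points, and let $m=m_j$ on $[q_j,q_{j+1})$, where $0<m_0<\ldots<m_{k-1}<1$. Let $\hat m=m/2$ on $[0,r)$ and $\hat m=m$ on $[r,1]$. Let $(v_\alpha)_{\alpha\in\mathbb{N}^k}$ be the Ruelle cascade with parameters $\hat m_j=\hat m(q_j)$, and let $\alpha\wedge\alpha'$ be the number of common initial coordinates of $\alpha$ and $\alpha'$. Define a $2\times2$ matrix $Q(q)$ by
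$$
Q^{11}(q)=Q^{22}(q)=q,\qquad Q^{12}(q)=Q^{21}(q)=q\wedge r.
$$
For $i\le N$, let $(z_i^l(\alpha))$ be independent centered Gaussian families such that $\e z_i^l(\alpha)z_i^{l'}(\alpha')=Q^{ll'}(q_{\alpha\wedge\alpha'})$.

In the definition of $Z_r(\eps)$, including the local fields inside $f_i$, replace $J$ by $\sqrt tJ$ and replace the external field at site $i$ in replica $l$ by $h+\beta\sqrt{1-t}\,z_i^l(\alpha)$. Call the result $Z_{t,\alpha}$ and set
$$
\varphi(t)=\frac1N\,\e\log\sum_\alpha v_\alpha Z_{t,\alpha}.
$$
Let us write $\{x\}=N^{-1}\sum_ix_i$ and $\tilde q=q_{\alpha\wedge\tilde\alpha}$, and note that $\{\sigma^l\sigma^{l'}\}=Q^{ll'}(1)$ because of the constraint. By (\ref{key}) with $d_{ij}=1/N$, the couplings contribute to $\varphi'(t)$ the amount
$$
\frac{\beta^2}{4}\sum_{l,l'}\e\Bigl\la\{x^lx^{l'}\}^2-\{x^l\tilde x^{l'}\}^2+2\eps\{b^{ll'}\}Q^{ll'}(1)\Bigr\ra+O(\eps^2+N^{-1}).
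$$
The first and second derivatives of the energy in the external fields at site $i$ are $x_i^l$ and $\eps b_i^{ll'}$. Hence, by Gaussian integration by parts, the variables $z$ contribute
$$
-\frac{\beta^2}{2}\sum_{l,l'}\e\Bigl\la Q^{ll'}(1)\bigl(\{x^lx^{l'}\}+\eps\{b^{ll'}\}\bigr)-Q^{ll'}(\tilde q)\{x^l\tilde x^{l'}\}\Bigr\ra.
$$
The terms with $b$ cancel. Completing the squares,
\begin{align*}
\varphi'(t)={}&\frac{\beta^2}{4}\sum_{l,l'}\e\Bigl\la\bigl(\{x^lx^{l'}\}-Q^{ll'}(1)\bigr)^2-\bigl(\{x^l\tilde x^{l'}\}-Q^{ll'}(\tilde q)\bigr)^2\Bigr\ra\\
&-\frac{\beta^2}{4}\sum_{l,l'}\e\bigl\la Q^{ll'}(1)^2-Q^{ll'}(\tilde q)^2\bigr\ra+O(\eps^2+N^{-1}).
\end{align*}
The first square is $O(\eps^2)$, and the second one has the right sign. Reweighting a cascade by a function of independent marks along its paths does not change the averaged law of $\alpha\wedge\tilde\alpha$ (see Sections 14.2 and 14.3 in \cite{Tbook}). So $\tilde q$ has c.d.f. $\hat m$, and the sum in the second line equals
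$$
\int_0^1 4q\bigl(1+I(q<r)\bigr)\hat m(q)\,dq=4\int_0^1q\,m(q)\,dq.
$$
We have shown that
\begin{equation}
\varphi(1)\le\varphi(0)-\beta^2\int_0^1q\,m(q)\,dq+L\eps^2+L/N,
\label{phi1}
\end{equation}
where $L$ does not depend on $m$ or $r$.

At $t=0$ we drop the constraint $R_{1,2}=r$, after which the sites decouple. With $y_\alpha^l=h+\beta z_1^l(\alpha)$, we get
$$
\varphi(0)\le\psi(\eps):=\e\log\sum_\alpha v_\alpha\sum_{\varsigma^1,\varsigma^2=\pm1}\exp\bigl(\varsigma^1y_\alpha^1+\varsigma^2y_\alpha^2+\eps f(\varsigma^1,y_\alpha^1,\varsigma^2,y_\alpha^2)\bigr).
$$
The second derivative of $\psi$ is an averaged variance of $f$, so $\psi''\le\|f\|_\infty^2$. Also, $\psi(\eps)=Y_0$, where $Y_k$ is the logarithm of the inner sum, $Y_j=\hat m_j^{-1}\log\e_j\exp\hat m_jY_{j+1}$, and $\e_j$ integrates the increments of the two fields between $q_j$ and $q_{j+1}$. At $\eps=0$, $Y_j$ is the sum of the values of $\Phi(q_j,\cdot)$ at the two fields: above $r$ their increments are independent and $\hat m=m$, while below $r$ the fields coincide and $2\hat m=m$. Thus $\psi(0)=2\Phi(0,h)$. Differentiating the recursion gives
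$$
\psi'(0)=\e\,\frac{\partial Y_k}{\partial\eps}\prod_{j<k}\exp\hat m_j(Y_{j+1}-Y_j)\Big|_{\eps=0}.
$$
By (\ref{dens}), the product turns the two fields into the pair $(X^1,X^2)$. So $\psi'(0)$ is $\bar f(r)$, computed for our discrete $m$. It remains to insert $\psi(\eps)\le\psi(0)+\eps\psi'(0)+L\eps^2$ into (\ref{phi1}) and to let $m$ converge in $L_1$ to the c.d.f. of $\mu$.
\qed

Next, we transfer this bound to the models of Theorem \ref{Th3}.

\begin{lemma}\label{LemLoc}
Under the assumptions of Theorem \ref{Th3},
\begin{equation}
\e\Bigl\la\sum_B\Bigl|\sum_{i\in B}\bigl(f_i-\bar f(R^B_{1,2})\bigr)\Bigr|\Bigr\ra=o(N),
\label{sync}
\end{equation}
and, for all $l,l'$,
\begin{equation}
\e\bigl\la\|(S-\Pi)(\sigma^l\sigma^{l'})\|_1\bigr\ra=o(N).
\label{lock}
\end{equation}
\end{lemma}
\textbf{Proof.}
Let $D=S-\Pi$ and fix a small $\eps>0$. For $x\in\Sigma_N$, applying (i) to the vector $(x-\eps\sgn(Dx))/2$ gives
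\begin{equation}
2\eps\|Dx\|_1\le D[x]+L\eps^2N+o(N).
\label{CS}
\end{equation}
Since $\eps$ is arbitrary, (iii) and $D[\one]=o(N)$ imply (\ref{lock}).

Let $A$ be the set of pairs with $D[\sigma^1\sigma^2]\le\eps^2N$. By (i), (iii) and Markov's inequality, $\e\la I_A\ra\to1$. Define
$$
Z=\sum_{(\sigma^1,\sigma^2)\in A}\ \sum_{(\tau_B)}\exp\Bigl(H_N(\sigma^1)+H_N(\sigma^2)+\eps\sum_B\tau_B\sum_{i\in B}\bigl(f_i-\bar f(R^B_{1,2})\bigr)\Bigr),
$$
where the second sum is over all choices of one sign for each block. The first three derivatives of $\log Z$ in each coupling are bounded. So, up to an error $o(N)$, we can compute $\e\log Z$ with Gaussian couplings.

Let us compare the variances $S$ and $\Pi$ using (\ref{interp}) and (\ref{key}). By (i), $-D[x^l\tilde x^{l'}]\le o(N)$. On the set $A$, for large $N$ and all $l,l'\le2$, we have $D[\sigma^l\sigma^{l'}]\le\eps^2N$ and, by (\ref{CS}), $\|D(\sigma^l\sigma^{l'})\|_1\le L\eps N$. The coordinates of $x^lx^{l'}-\sigma^l\sigma^{l'}$ are $O(\eps)$, so
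$$
D[x^lx^{l'}]+2\eps\,b^{ll'}\cdot D(\sigma^l\sigma^{l'})\le L\eps^2N.
$$
The sum $\sum|d_{ii}|$ is the number of blocks, which is $o(N)$. Therefore, $\e\log Z$ exceeds its value for the variances $\Pi$ by at most $L\eps^2N+o(N)$. For the variances $\Pi$, the blocks are independent Gaussian SK models. Dropping the constraint $A$ and applying Lemma \ref{LemSK} in each block, we get
$$
\e\log Z\le N(2\PP+L\eps^2)+o(N).
$$

By the Efron-Stein inequality, $\log Z$ and $\log Z_N$ have variance $O(N)$. Let $T$ be the sum over blocks in (\ref{sync}). Using $V_N\ge0$ and (ii), we see that with probability tending to one
$$
\la I_Ae^{\eps T}\ra\le Z/Z_N^2\le\exp(L_0\eps^2N)
$$
for some constant $L_0$. On this event, $\la I_AI(T\ge(L_0+1)\eps N)\ra\le\exp(-\eps^2N)$. Since $T\le LN$, we conclude that $\limsup\e\la T\ra/N\le(L_0+1)\eps$, and we let $\eps\to0$.
\qed

\section{Ultrametricity and the Ghirlanda-Guerra identities.}

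In this section we prove Theorem \ref{Th3}. When $h=0$ we may assume that $V_N$ is even, because replacing $e^{-V_N}$ by its even part preserves $Z_N$ and only multiplies the replicas by independent random signs.

From now on, $(R_{l,l'})$ denotes a subsequential limit in distribution of $(R^{B(i)}_{l,l'})$, and $\e_n$ is the conditional expectation given $(R_{l,l'})_{l,l'\le n}$. The array is exchangeable. When $h=0$, its law is also invariant under changing the sign of any replica. Taking $f=\sigma^1\sigma^2$ in (\ref{sync}) gives $R_{1,2}=\bar f(R_{1,2})$. For $h\ne0$ we have $\bar f\ge M_0^2>0$, so all overlaps are positive. In both cases,
\begin{equation}
\e M_r^2=r\quad\mbox{at }r=|R_{1,2}|,\mbox{ almost surely.}
\label{fixR}
\end{equation}

Given a function $g$ with $\e|g(X_1)|<\infty$, let
$$
\rho(q)=\e\,g(X_1)M_q,\qquad q\in[0,1].
$$
When $h=0$ we have $\rho(0)=0$, and we extend $\rho$ to an odd function on $[-1,1]$.

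\begin{lemma}\label{LemId}
For $n\ge1$,
\begin{equation}
n\,\e_nR_{1,n+1}\rho(R_{1,n+1})=\int q\rho(q)\,d\mu(q)+\sum_{l=2}^nR_{1,l}\rho(R_{1,l}).
\label{Id1}
\end{equation}
For $n\ge2$, on the event that $r=R_{1,2}$ is positive,
\begin{align}
n\,\e_n(R_{1,n+1}-R_{2,n+1})\rho(R_{1,n+1})
={}&\int(q-r)_+\bigl(\rho(q)-\rho(r)\bigr)\,d\mu(q)\nonumber\\
&+\sum_{l=3}^n(R_{1,l}-R_{2,l})\rho(R_{1,l}).
\label{Id2}
\end{align}
\end{lemma}
\textbf{Proof.}
Since $\|\rho\|_\infty\le\e|g(X_1)|$, we may assume that $g$ is smooth and bounded, with bounded derivatives. Let $\phi$ be a continuous function of the overlaps of $n$ replicas, let $\phi_i$ be its value on the overlaps in $B(i)$, and let $k\le n$. We write $y_i^k-h=\beta\sum_jJ_{ij}\sigma_j^k$ and apply (\ref{ibp}) to each term. Then we use (\ref{lock}) to replace $\sum_js_{ij}\sigma_j^k\sigma_j^l$ by $R^{B(i)}_{k,l}$. This gives
\begin{align}
&\frac1{\beta^2N}\sum_i\e\bigl\la\phi_i\,g(y_i^1)(y_i^k-h)\bigr\ra
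=\frac1N\sum_i\e\bigl\la\phi_i\,g'(y_i^1)R^{B(i)}_{k,1}\bigr\ra\nonumber\\
&\qquad+\frac1N\sum_i\e\Bigl\la\phi_i\,g(y_i^1)\Bigl(\sum_{l\le n}\sigma_i^lR^{B(i)}_{k,l}-n\sigma_i^{n+1}R^{B(i)}_{k,n+1}\Bigr)\Bigr\ra+o(1).
\label{finite}
\end{align}

Let us first take $n=k=1$, $\phi=1$ and a nondecreasing $g$ with $g'\le2$, which vanishes for $|y-h|\le c$ and equals $\sgn(y-h)$ for $|y-h|\ge c+1$. By (\ref{sync}), the local field at a random site converges in distribution to $X_1$, so
$$
\limsup_{N\to\infty}\frac1N\sum_i\e\bigl\la|y_i^1-h|\,I(|y_i^1-h|\ge c+1)\bigr\ra\le L\,\p(|X_1-h|\ge c)
$$
with $L$ independent of $c$. By truncation, (\ref{sync}) therefore also holds for the unbounded function on the left hand side of (\ref{finite}).

Since $\phi_i$ and the overlaps are constant on blocks, we can now apply (\ref{sync}) to every term of (\ref{finite}). The block average of $g(y_i^1)\sigma_i^l$ is replaced by $\rho(R_{1,l})$; this includes $l=1$, where $R_{1,1}=1$. As $\phi$ is arbitrary, on the event that $r=R_{1,k}$ is positive we get
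\begin{equation}
\beta^{-2}\e\,g(X_1^1)(X_1^2-h)=r\,\e g'(X_1)+\sum_{l\le n}R_{k,l}\rho(R_{1,l})-n\,\e_nR_{k,n+1}\rho(R_{1,n+1}),
\label{limit}
\end{equation}
where $X^1$ and $X^2$ separate at time $r$.

Let us compute the left hand side. Gaussian integration by parts with the density (\ref{dens}) gives
$$
\beta^{-2}\e\,g(X_1)(X_r-h)=r\,\e g'(X_1)+r\rho(1)-\int(q\wedge r)\rho(q)\,d\mu(q).
$$
Given $X^1$, the mean of $X_1^2-X_r^2$ is $\beta^2M_r\int_r^1m(q)\,dq$, and $\int_r^1m(q)\,dq=1-\int(q\vee r)\,d\mu(q)$. So the left hand side of (\ref{limit}) equals
$$
r\,\e g'(X_1)+r\rho(1)+\rho(r)-\int\bigl((q\wedge r)\rho(q)+(q\vee r)\rho(r)\bigr)\,d\mu(q).
$$
For $k=1$ and $r=1$ we obtain (\ref{Id1}). For $k=2$ we obtain
$$
n\,\e_nR_{2,n+1}\rho(R_{1,n+1})=\int\bigl((q\wedge r)\rho(q)+(q\vee r)\rho(r)\bigr)\,d\mu(q)+\sum_{l=3}^nR_{2,l}\rho(R_{1,l}),
$$
and subtracting this from (\ref{Id1}) gives (\ref{Id2}).
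\qed

For $t\ge0$, let $\rho_t$ be the function $\rho$ that corresponds to $g(x)=e^{tx}/\e e^{tX_1}$.

\begin{lemma}\label{LemRho}
The function $\rho_t$ is nondecreasing and, uniformly over $t\ge0$ and $q\in[0,1]$,
$$
L^{-1}e^{-2\beta^2tq}\le1-\rho_t(q)\le Le^{-2\beta^2tq}.
$$
\end{lemma}
\textbf{Proof.}
For $q<q'$, the difference $\rho_t(q')-\rho_t(q)$ is the expected conditional covariance, given $X_q$, of $M_{q'}$ and $\e(g(X_1)|X_{q'})$. Both are nondecreasing functions of $X_{q'}$, so the difference is nonnegative.

Since $\partial_q\Phi$ is bounded, $\Phi(q,x)=x+2\max(-x,0)+O(1)$. Multiply (\ref{dens}) by $e^{tX_1}$ and absorb the linear part $(t+1)X_1-\int X_q\,d\mu(q)$ of the exponent by the Cameron-Martin formula. We get
$$
1-\rho_t(q)=\frac{\e\,\omega\,(1-u(q,Y_q))}{\e\,\omega},\qquad
Y_q=h+\beta W_q+\beta^2\Bigl(tq+\int_0^qm(s)\,ds\Bigr).
$$
Here $|\log\omega|\le L(1+\|W\|_\infty)$ for all $t\ge0$, because the drift of $Y$ is nonnegative. The function $\log(1-\tanh x)$ is $2$-Lipschitz, $u(q,x)=\e(\tanh X_1|X_q=x)$, and $X$ has bounded drift. Hence $1-u(q,x)$ is within a constant factor of $1-\tanh x$. It follows that $1-u(q,Y_q)$ is within a factor $\exp L(1+\|W\|_\infty)$ of $e^{-2\beta^2tq}$, which proves both bounds.
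\qed

\begin{lemma}\label{LemU}
Almost surely, $|R_{1,3}|\ge\min(|R_{1,2}|,|R_{2,3}|)$ and $R_{1,2}R_{1,3}R_{2,3}\ge0$.
\end{lemma}
\textbf{Proof.}
Let us write (\ref{Id2}) for $n=2$, exchange the first two replicas and add the two equations. On the event $R_{1,2}>0$,
$$
\e_2(R_{1,3}-R_{2,3})\bigl(\rho_t(R_{1,3})-\rho_t(R_{2,3})\bigr)\le1-\rho_t(R_{1,2}),
$$
and the integrand is nonnegative. Given $0<a<b<c$, consider the event that $R_{1,2}\ge c$ and the interval with endpoints $R_{1,3}$ and $R_{2,3}$ contains $[a,b]$ or $[-b,-a]$. For large $t$ its probability is at most
$$
\frac{1-\rho_t(c)}{(b-a)(\rho_t(b)-\rho_t(a))},
$$
which tends to zero as $t\to\infty$ by Lemma \ref{LemRho}. Consequently, if $R_{1,2}>0$ then either $R_{1,3}=R_{2,3}$, or these two overlaps have the same sign and are both at least $R_{1,2}$ in absolute value. This proves both claims when $R_{1,2}>0$. They are trivial when $R_{1,2}=0$. The case $R_{1,2}<0$ occurs only for $h=0$ and follows by changing the sign of a replica.
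\qed

Let $r_l=|R_{1,l}|$. The error in the Ghirlanda-Guerra identities is the random signed measure
$$
\nu_n=n\,\e_n\delta_{r_{n+1}}-\mu-\sum_{l=2}^n\delta_{r_l}
$$
on $[0,1]$, whose total mass is zero.

\begin{lemma}\label{LemGG}
For all $n\ge1$, $\nu_n=0$ almost surely.
\end{lemma}
\textbf{Proof.}
Letting $t\to\infty$ shows that (\ref{Id1}) and (\ref{Id2}) also hold with $\rho=\sgn$. For $g=\tanh$ we have $\rho(q)=\e M_q^2$ on $[0,1]$. Using these two choices in (\ref{Id1}), together with (\ref{fix}) and (\ref{fixR}), we get
\begin{equation}
\int q\,d\nu_n(q)=\int q^2\,d\nu_n(q)=0.
\label{two}
\end{equation}

Next, suppose that $r=R_{1,2}>0$. By linearity, (\ref{Id2}) holds for $\rho=\rho_t-\rho_t(r)\sgn$. By Lemma \ref{LemU}, for $l\ge3$,
$$
(R_{1,l}-R_{2,l})\rho(R_{1,l})=(r_l-r)_+\bigl(\rho_t(r_l)-\rho_t(r)\bigr).
$$
Indeed, if $r_l<r$ then $R_{2,l}=R_{1,l}$; if $r_l=r$ then $\rho(R_{1,l})=0$; and if $r_l>r$ then $R_{2,l}=r\sgn R_{1,l}$. Therefore, (\ref{Id2}) can be written as
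$$
\int(q-r)_+\,\frac{\rho_t(q)-\rho_t(r)}{1-\rho_t(r)}\,d\nu_n(q)=0.
$$
For $q>r$, the ratio lies in $[0,1]$ and tends to one as $t\to\infty$. Thus $\int(q-r)_+\,d\nu_n(q)=0$. By the symmetries of the array and (\ref{two}), the continuous function
$$
\Delta_n(a)=\int(q\wedge a)\,d\nu_n(q),\qquad a\in[0,1],
$$
vanishes at each of the points $0,1,r_2,\ldots,r_n$.

Let us fix $a$ and show that $\Delta_n(a)\le0$. For $k\ge n$, let $b_k\le a\le c_k$ be the points of the set $\{0,1,r_2,\ldots,r_k\}$ nearest to $a$ on either side, and let $d_k=c_k-b_k$. We claim that
\begin{equation}
\Delta_k(a)\le k\,\e_k(d_k-d_{k+1}).
\label{gap}
\end{equation}
If $d_k=0$, both sides vanish. Otherwise, since $\Delta_k(b_k)=\Delta_k(c_k)=0$, we have $\Delta_k(a)=\int G\,d\nu_k$ for
$$
G(q)=q\wedge a-\frac{c_k-a}{d_k}(q\wedge b_k)-\frac{a-b_k}{d_k}(q\wedge c_k).
$$
The function $G$ is nonnegative, so $\int G\,d\nu_k\le k\,\e_kG(r_{k+1})$. Moreover, $G$ vanishes outside of $(b_k,c_k)$, it is at most $q-b_k$ on $[b_k,a]$, and it is at most $c_k-q$ on $[a,c_k]$. Hence $G(r_{k+1})\le d_k-d_{k+1}$, which proves (\ref{gap}).

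By exchangeability, $\e_k\nu_{k+1}=\nu_k$, so the sequence $\Delta_k(a)$ is a martingale. Applying $\e_n$ to (\ref{gap}), dividing by $k$ and summing, we get
$$
\Delta_n(a)\sum_{k=n}^{n'}\frac1k\le\e_n(d_n-d_{n'+1})\le1
$$
for every $n'\ge n$. This forces $\Delta_n(a)\le0$. On the other hand, by (\ref{two}),
$$
\int_0^1\Delta_n(a)\,da=\int\Bigl(q-\frac{q^2}2\Bigr)\,d\nu_n(q)=0.
$$
So $\Delta_n$ vanishes identically, and so does its right derivative $\nu_n((a,1])$. Since the total mass is zero, $\nu_n=0$.
\qed

\noindent\textbf{Proof of Theorem \ref{Th3}.}
By Lemma \ref{LemU}, the relation $|R_{l,l'}|\ge q$ is an equivalence relation for each $q$, so the array $|R_{l,l'}|=\int_0^1I(|R_{l,l'}|\ge q)\,dq$ is positive semidefinite. By Lemma \ref{LemGG} it satisfies (\ref{GG}), so it has the law of $R^\mu$. If $h\ne0$, the overlaps are positive. If $h=0$, Lemma \ref{LemU} shows that $R_{l,l'}=\eta_l\eta_{l'}|R_{l,l'}|$ for some signs $\eta_l$, and the invariance under changes of sign allows us to take them i.i.d. symmetric and independent of $|R|$. Since the subsequential limit was arbitrary, the theorem follows.
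\qed

\section{Mean field models and lattice models.}

\textbf{Proof of Theorem \ref{Th1}.}
Adding a constant of size $o(N)$, we may assume that $V_N\ge0$. Take the partition with one block. Then (i) and (iii) follow from (\ref{flat}). Lindeberg's argument and (\ref{comp}), applied in both directions, show that $F_N\to\PP$, which gives (ii).
\qed

The potential in Theorem \ref{Th3} does not have to be small. This allows us to treat models whose couplings all have the same sign.

\medskip\noindent\textbf{Example} (cuts of a random graph, $h=0$).
Let $(A_{ij})$ be the adjacency matrix of $G(N,p)$, and suppose that $\lambda^2=Np(1-p)\to\infty$. Give each $\sigma$ a weight proportional to $\exp(2\beta\,{\rm cut}(\sigma)/\lambda)$, where ${\rm cut}(\sigma)$ is the number of edges whose endpoints have opposite spins. (For the relation of extremal cuts to the Parisi formula, see \cite{DMS}.) This is our model with
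$$
J_{ij}=\frac{p-A_{ij}}{\lambda},\qquad
V_N(\sigma)=\frac{\beta p}{2\lambda}\Bigl(\Bigl(\sum_i\sigma_i\Bigr)^2-I(N\mbox{ is odd})\Bigr)\ge0.
$$
We claim that the overlaps satisfy the Parisi ansatz. With one block, only (ii) needs to be checked. The potential vanishes on $\Sigma^0=\{|\sum_i\sigma_i|\le1\}$. By Lindeberg's argument, it is enough to show that the Gaussian SK model restricted to $\Sigma^0$ has free energy $\PP+o(1)$. Every configuration is moved into $\Sigma^0$ by flipping its first $k$ spins for some $0\le k\le N$. So $\Sigma_N$ is covered by $N+1$ sets whose partition functions have the same law as that of $\Sigma^0$, and the claim follows from Gaussian concentration.

\medskip\noindent\textbf{Proof of Theorem \ref{Th2}.}
For $v\in\KK$, the matrix $S^v$ is positive semidefinite, its entries are $O(\gamma^d)$, and its row sums are equal and tend to one. In particular, its diagonal is negligible and (\ref{Lind}) holds. Let $\Pi$ correspond to a partition of the torus into boxes.

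\emph{Step 1: the free energy.} We follow the comparison of \cite{FT}. If the sides of the boxes are much longer than $1/\gamma$, then $\|S^v\Pi x-\Pi x\|_1=o(N)$ uniformly on $[-1,1]^N$. Therefore,
$$
S^v[x]=S^v[x-\Pi x]+\Pi[x]+o(N),
$$
and $S^v\gtrsim\Pi$. If the sides tend to infinity but are much shorter than $1/\gamma$, then by continuity of $v$ we have $S^v[x]=S^v[\Pi x]+o(N)$, and $\Pi\gtrsim S^v$. By (\ref{comp}), the free energy for the variances $S^v$ converges to $\PP(\beta)$, for all $v\in\KK$ and $\beta>0$. This gives (ii), and also (i) for long boxes. It remains to prove (iii).

Let $c_N(k)=\e\la\sigma_0\sigma_k\ra^2$ in the model with kernel $w$, viewed as a periodic function on $\Z^d$. Define
$$
\theta_N(v)=\frac1N\,\e\bigl\la S^v[\sigma^1\sigma^2]\bigr\ra=\gamma^d\sum_{k\in\Z^d}v(\gamma k)c_N(k),\qquad
\theta=\int q^2\,d\mu(q).
$$
In the next two steps we show that
\begin{equation}
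\theta_N(v)\to\theta\quad\mbox{for all }v\in\KK\mbox{ such that }v\le Cw\mbox{ for some }C.
\label{theta}
\end{equation}

\emph{Step 2: the right derivative.} Let $\varphi_N(\eps)$ be the free energy with the couplings $J_{ij}(1+\eps s^v_{ij}/s^w_{ij})$, where $0/0=0$. This function is convex and, by (\ref{ibp}),
$$
\varphi_N'(0)=\frac{\beta^2}{2}\bigl(1-\theta_N(v)\bigr)+o(1).
$$
The new variances are $s^w_{ij}+2\eps s^v_{ij}+O(\eps^2s^w_{ij})$. For $\eps\ge0$ the kernel $(w+2\eps v)/(1+2\eps)$ belongs to $\KK$, so by Step 1
$$
\varphi_N(\eps)=\PP(\beta\sqrt{1+2\eps})+O(\eps^2)+o(1).
$$
In view of (\ref{der}) and convexity, (\ref{theta}) will follow if we show that for every $\delta>0$ and all small enough $\eps>0$,
\begin{equation}
\varphi_N(\eps)+\varphi_N(-\eps)-2\varphi_N(0)\le2\delta\eps+L\eps^2+o(1).
\label{semi}
\end{equation}
This needs a separate argument, since $w-2\eps v$ may fail to be positive definite.

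\emph{Step 3: proof of (\ref{semi}).} By Lindeberg's argument we may assume that the couplings are Gaussian. We will use that their conditional law, given a configuration sampled from the Gibbs measure, is uniformly log-concave; conditioning of this kind also appears in \cite{AL2}. The random part of the perturbed Hamiltonian is $g\cdot(a(\sigma)+\eps b(\sigma))$, where $g$ is a standard Gaussian vector and
$$
a_{ij}(\sigma)=\beta(s^w_{ij})^{1/2}\sigma_i\sigma_j,\qquad b_{ij}(\sigma)=a_{ij}(\sigma)\,s^v_{ij}/s^w_{ij}.
$$
In the Euclidean norms, the maps $a$ and $b$ are $L$-Lipschitz and bounded by $L\sqrt N$. Let
$$
\Lambda(x)=\log\e\bigl(e^{g\cdot x}/Z_N\bigr),\qquad E(\sigma)=b(\sigma)\cdot\nabla\Lambda(a(\sigma)),
$$
where $Z_N$ is taken at $\eps=0$. Since $\log Z_N$ is convex in $g$, the Brascamp-Lieb inequality \cite{BL} gives $0\le\nabla^2\Lambda\le I$. Integration by parts gives $|\nabla\Lambda(0)|\le L\sqrt N$. Therefore, $|E(\sigma)-E(\sigma')|\le L\sqrt N|\sigma-\sigma'|$ and, for each fixed $\sigma$,
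\begin{equation}
\e\,\frac{e^{H_N(\sigma)+\eps g\cdot b(\sigma)}}{Z_N}\le e^{\eps E(\sigma)+L\eps^2N}\,\e\,\frac{e^{H_N(\sigma)}}{Z_N}.
\label{mgf}
\end{equation}

Let $\pi$ be the product measure on $\Sigma_N$ whose spins have mean $M_0=u(0,h)$. Let $E_N$ be a median of $E$ under $\pi$, and let $A=\{|E-E_N|>\delta N\}$. By concentration in the Hamming distance, $\pi(A)$ is exponentially small. We claim that in the Gaussian SK model, too,
\begin{equation}
\e\la I_A\ra_{\rm SK}\le e^{-cN}
\label{small}
\end{equation}
for some $c=c(\delta)>0$ and all large $N$. Indeed, for any $\delta'>0$, Lemma \ref{LemSK} with $f=\sigma^1$ and Gaussian concentration show that the event $|\sum_i(\sigma_i-M_0)|>\delta'N$ has exponentially small probability under $\e\la\cdot\ra_{\rm SK}$. Given $\sum_i\sigma_i$, both $\e\la\cdot\ra_{\rm SK}$ and $\pi$ are uniform, and each of the remaining values of the sum has $\pi$-probability at least $\exp(-L\delta'^2N-o(N))$. Taking $\delta'$ small proves (\ref{small}).

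Now apply (\ref{comp}) with one block and with the potential equal to $+\infty$ outside of $A$. By (\ref{small}), the lattice model restricted to $A$ has free energy at most $\PP-c+o(1)$. The perturbation changes free energies by at most $L|\eps|$. So, by Gaussian concentration, for small $|\eps|$ we can remove $A$ from the partition function at the price of an error $o(1)$ in $\varphi_N(\eps)$. By Jensen's inequality and (\ref{mgf}),
$$
\varphi_N(\eps)-\varphi_N(0)\le\frac1N\log\e\bigl\la I_{A^c}\,e^{\eps g\cdot b(\sigma)}\bigr\ra+o(1)\le\frac{\eps E_N}{N}+\delta|\eps|+L\eps^2+o(1).
$$
Adding these bounds for $\eps$ and $-\eps$ proves (\ref{semi}), and hence (\ref{theta}).

\emph{Step 4: condition (iii).} Let $c_\infty$ be a weak$^*$ limit point in $L_\infty(\Reals^d)$ of the functions $c_N(\lfloor x/\gamma\rfloor)$. Each $c_N$ is positive definite, so $c_\infty$ has a continuous positive definite version. By (\ref{theta}), $\int vc_\infty=\theta$ whenever $v\in\KK$ and $v\le Cw$. The kernels
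$$
v_s(x)=\prod_{j\le d}s^{-1}(1-|x_j|/s)_+
$$
belong to $\KK$ and, since $w(0)>0$, they satisfy $v_s\le C_sw$ for small $s$. Letting $s\to0$ gives $c_\infty(0)=\theta=\int wc_\infty$. Since $c_\infty\le c_\infty(0)$, the function $c_\infty$ is constant near the origin. Being positive definite, it is then constant everywhere. Thus $\theta_N(v_s)\to\theta$ for every $s>0$.

If all sides of the boxes are $(s+o(1))/\gamma$, then by translation invariance
$$
\frac1N\,\e\bigl\la(S^w-\Pi)[\sigma^1\sigma^2]\bigr\ra=\theta_N(w)-\theta_N(v_s)+o(1)\to0.
$$
Letting $s\to\infty$ slowly enough, we obtain partitions that satisfy (i), (ii) and (iii). By Theorem \ref{Th3} and (\ref{lock}), the array $(\sum_js^w_{ij}\sigma_j^l\sigma_j^{l'})$ at a uniformly random site $i$ satisfies the Parisi ansatz. Its law does not depend on $i$, so we can take $i=0$.
\qed

Theorem \ref{Th2} holds in every dimension, including $d=1$, and says nothing about long range order at a fixed value of $\gamma$. Condition (i) is needed for the sign of the error in (\ref{key}). It excludes bipartite graphs and kernels that are not positive definite, and our argument does not apply to such models.

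\begin{thebibliography}{99}

\bibitem{AL} Aronow, P.~M., Lopatto, P. (2026) Overlap structure of mixed even $p$-spin models. arXiv:2609.17442.

\bibitem{AL2} Aronow, P.~M., Lopatto, P. (2026) Quantitative Parisi formulas and fluctuations in the Sherrington-Kirkpatrick model. arXiv:2609.09103.

\bibitem{ACp} Auffinger, A., Chen, W.-K. (2015) On properties of Parisi measures. {\it Probab. Theory Related Fields} {\bf 161}, 817--850.

\bibitem{ACu} Auffinger, A., Chen, W.-K. (2015) The Parisi formula has a unique minimizer. {\it Comm. Math. Phys.} {\bf 335}, 1429--1444.

\bibitem{ACuniv} Auffinger, A., Chen, W.-K. (2016) Universality of chaos and ultrametricity in mixed $p$-spin models. {\it Comm. Pure Appl. Math.} {\bf 69}, 2107--2130.

\bibitem{BL} Brascamp, H.~J., Lieb, E.~H. (1976) On extensions of the Brunn-Minkowski and Pr\'ekopa-Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. {\it J. Funct. Anal.} {\bf 22}, 366--389.

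\bibitem{CH} Carmona, P., Hu, Y. (2006) Universality in Sherrington-Kirkpatrick's spin glass model. {\it Ann. Inst. H. Poincar\'e Probab. Statist.} {\bf 42}, 215--222.

\bibitem{Chat} Chatterjee, S. (2005) A simple invariance theorem. arXiv:math/0508213.

\bibitem{WKC} Chen, W.-K. (2017) Variational representations for the Parisi functional and the two-dimensional Guerra-Talagrand bound. {\it Ann. Probab.} {\bf 45}, 3929--3966.

\bibitem{YTC} Chen, Y.-T. (2019) Universality of Ghirlanda-Guerra identities and spin distributions in mixed $p$-spin models. {\it Ann. Inst. H. Poincar\'e Probab. Statist.} {\bf 55}, 528--550.

\bibitem{DMS} Dembo, A., Montanari, A., Sen, S. (2017) Extremal cuts of sparse random graphs. {\it Ann. Probab.} {\bf 45}, 1190--1217.

\bibitem{FT} Franz, S., Toninelli, F.~L. (2004) Finite-range spin glasses in the Kac limit: free energy and local observables. {\it J. Phys. A} {\bf 37}, 7433--7446.

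\bibitem{Guerra} Guerra, F. (2003) Broken replica symmetry bounds in the mean field spin glass model. {\it Comm. Math. Phys.} {\bf 233}, 1--12.

\bibitem{JT} Jagannath, A., Tobasco, I. (2016) A dynamic programming approach to the Parisi functional. {\it Proc. Amer. Math. Soc.} {\bf 144}, 3135--3150.

\bibitem{Lop} Lopatto, P. (2026) Replica symmetry up to the de Almeida-Thouless line in the Sherrington-Kirkpatrick model. arXiv:2604.11921.

\bibitem{Pdiff} Panchenko, D. (2008) On differentiability of the Parisi formula. {\it Electron. Commun. Probab.} {\bf 13}, 241--247.

\bibitem{PU} Panchenko, D. (2013) The Parisi ultrametricity conjecture. {\it Ann. of Math.} {\bf 177}, 383--393.

\bibitem{Pbook} Panchenko, D. (2013) {\it The Sherrington-Kirkpatrick Model.} Springer.

\bibitem{Parisi} Parisi, G. (1983) Order parameter for spin-glasses. {\it Phys. Rev. Lett.} {\bf 50}, 1946--1948.

\bibitem{PS} Pastur, L.~A., Shcherbina, M.~V. (1991) Absence of self-averaging of the order parameter in the Sherrington-Kirkpatrick model. {\it J. Statist. Phys.} {\bf 62}, 1--19.

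\bibitem{Pei} Pei, Y.~R. (2026) Disorder transfer for the critical SK overlap law. arXiv:2609.14273.

\bibitem{TP} Talagrand, M. (2006) The Parisi formula. {\it Ann. of Math.} {\bf 163}, 221--263.

\bibitem{PM} Talagrand, M. (2006) Parisi measures. {\it J. Funct. Anal.} {\bf 231}, 269--286.

\bibitem{Tbook} Talagrand, M. (2011) {\it Mean Field Models for Spin Glasses. Volume II.} Springer.

\bibitem{Ton} Toninelli, F.~L. (2002) About the Almeida-Thouless transition line in the Sherrington-Kirkpatrick mean-field spin glass model. {\it Europhys. Lett.} {\bf 60}, 764--767.

\bibitem{EA} The local overlap law for the Edwards-Anderson model in high dimension. Preprint, arXiv:2612.47098.

\end{thebibliography}

\end{document}
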